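\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Two-Slope A-GARCH: Causality and Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A GARCH process is causal if its volatility is a function of the past innovations. Under the usual stationarity condition, the GJR and A-GARCH models are causal. We show that the Two-Slope A-GARCH (TS-AGARCH), which contains both, need not be. Under the same condition, and for innovations with a continuous positive density, it is causal if and only if a Lyapunov exponent is non-positive. The exponent is negative if the returns have a finite mean. It is also negative if the innovations have the sign of the threshold with probability at most $1/2$. Neither the order of the moment nor the value $1/2$ can be improved: beyond them, there are geometrically ergodic models with normal mixture innovations whose volatility has no atoms conditionally on all innovations. The main tool is an energy inequality for random convex maps. It also gives causality, with an explicit rate and without a density, for a class of first order GARCH models with convex volatility functions under a first moment condition.
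\end{abstract}

\section{Introduction}
In a GARCH model, a return is written as $x_t=\sigma_tz_t$, with iid innovations $\{z_t\}$ and a volatility $\sigma_t$ that is updated from the previous return. It is customary to regard the innovations as the only source of randomness, so that
\begin{equation}\label{eq:causal}
\sigma_t=f(z_{t-1},z_{t-2},\dots)\quad\text{a.s.}
\end{equation}
for a measurable function $f$. A stationary process with this property is called \emph{causal}. For the classical GARCH(1,1), $f$ is an explicit series (Nelson, 1990). The representation \eqref{eq:causal} is the starting point of the limit theory based on physical dependence and geometric moment contraction (see Wu and Shao, 2004, Wu, 2005 and Shao and Wu, 2007).\smallskip

This paper concerns the Two-Slope A-GARCH (TS-AGARCH) studied by Frederiksen and Vilandt (2026), henceforth FV,
\begin{equation}\label{eq:model}
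\sigma_t^2=\omega+a(x_{t-1})(x_{t-1}-\gamma)^2+\beta\sigma_{t-1}^2,\qquad a(x)=\alpha_1\I(x\geq\gamma)+\alpha_2\I(x<\gamma).
\end{equation}
The case $\gamma=0$ is the GJR model, and $\alpha_1=\alpha_2$ is the A-GARCH. FV prove geometric ergodicity under a condition in which $\gamma$ does not appear. That result determines the law of the process. We ask whether the innovations also determine its path, that is, whether \eqref{eq:causal} holds.

The threshold gives a reason for doubt. If $0<x_{t-1}<\gamma$, a larger $\sigma_{t-1}$ combined with the same innovation moves the return toward the minimum of the news impact curve, and may therefore lower $\sigma_t$. The map from $\sigma_{t-1}$ to $\sigma_t$ is thus folded, like a tent map. The steepness of its decreasing branch is governed by $\alpha_2$, although the stationarity condition charges only $\alpha_1$ for a positive innovation. This is harmless unless $\gamma(\alpha_2-\alpha_1)>0$, which is impossible in both submodels, but holds for the estimates of FV for all five of their stock indices.\smallskip

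Our main contribution is to locate two sharp boundaries for causality. Under the stationarity and density assumptions of FV, the TS-AGARCH is causal, and forgets its initial value geometrically fast, if
\begin{equation*}
\textit{(i)}\quad\E[|x_0|]<\infty\qquad\text{or}\qquad\textit{(ii)}\quad\P(\gamma z_0>0)\leq1/2.
\end{equation*}
Condition \textit{(ii)} covers the whole stationarity region for symmetric innovations, and \textit{(i)} allows arbitrary skewness. Conversely, for every $r\in(0,1)$ there is a non-causal model with $\E[|x_0|^r]<\infty$, and for every $p\in(1/2,1)$ there is one with $\P(\gamma z_0>0)=p$. These models are geometrically ergodic, and their volatility is a function of the past \emph{returns}. Yet its conditional distribution given all \emph{innovations}, past and future, has no atoms. The two regimes are separated by a Lyapunov exponent $\lambda$: the process is causal exactly when $\lambda\leq0$.\smallskip

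Causality of nonlinear GARCH models is usually obtained from a random Lipschitz constant with a negative logarithmic moment (see Diaconis and Freedman, 1999, Wu and Shao, 2004 and Straumann and Mikosch, 2006). The one-step version of this condition can fail under both \textit{(i)} and \textit{(ii)}, see Remark \ref{rem:lip}. Markov chain and coupling methods, as in FV and Doukhan and Neumann (2019), do without it, but they deliver uniqueness in law and mixing rather than \eqref{eq:causal}. We show instead that the random maps contract the energy $\int H'(y)^2dy$ of a test function $H$ on average. The reason is that, because $\E[z_0]=0$, the mean slope gained from the fold is at most the mean slope of the maps that have no fold. This argument rests on convexity and not on the form of \eqref{eq:model}, and we present it for a class of convex volatility functions, with no assumption on the iid innovations other than a zero mean.\smallskip

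Several earlier works are close to ours. That a stochastic recursion can have a unique stationary law without being solved by a function of the noise is known from Tsirelson's equation (see Yano and Yor, 2015). Sorokin (2011) finds the reverse of our phenomenon in the EGARCH and VGARCH, which are causal by construction, but whose volatility filter, driven by the returns, can have a positive Lyapunov exponent. The link between the sign of the exponent and the motion of two trajectories goes back to Baxendale and Stroock (1988), and Goverse, Homburg and Lamb (2025) establish it for random circle maps without critical points. Our criterion adapts their approach to an unbounded state space and to maps with critical points. Finally, Brofferio, Oppelmayer and Szarek (2024) obtain local contraction for random interval maps under which a point has at most one preimage on average; see also the folding entropy of Ruelle (1996). Condition \textit{(ii)} gives this property for the TS-AGARCH, and our use of Jensen's inequality is that of their Proposition 3.3. Under \textit{(i)}, the average number of preimages can exceed one, and we weight each preimage by its slope. To our knowledge, the resulting first moment theorem and the examples showing sharpness are new.\smallskip

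Section \ref{sec:process} fixes the assumptions, and Section \ref{sec:convex} treats convex volatility functions. Section \ref{sec:lyap} gives the criterion and the bounds on $\lambda$, and Section \ref{sec:chaos} the non-causal examples. The proofs are collected in the Appendix.

\section{The TS-AGARCH process}\label{sec:process}
We use the setting of FV. The parameters in \eqref{eq:model} satisfy $\omega,\beta>0$, $\gamma\in\mathbb{R}$, $\alpha_1,\alpha_2\geq0$ and $\alpha_1+\alpha_2>0$. The innovations are iid with mean zero, unit variance and a continuous, strictly positive density. Moreover,
\begin{equation}\label{eq:stat}
\phi:=\E[\log B(z_0)]<0,\qquad B(u)=\beta+\big(\alpha_1\I(u\geq0)+\alpha_2\I(u<0)\big)u^2,
\end{equation}
which implies $\beta<1$. We call these conditions the \emph{standing assumptions}.

By Theorem 2.1 of FV, the Markov chain $\{\sigma_t^2\}$ is then geometrically ergodic, and for $r\in(0,2]$ the stationary returns satisfy $\E[|x_0|^r]<\infty$ if $\E[B(z_0)^{r/2}]<1$. By the \emph{stationary process} we mean the two-sided stationary solution $\{(\sigma_t,z_t):t\in\mathbb{Z}\}$ for which $\{z_s:s\geq t\}$ is independent of $\{(\sigma_s,z_{s-1}):s\leq t\}$ for each $t$. It is unique in law. Hence, whether \eqref{eq:causal} holds depends only on the parameters and on the distribution of $z_0$.

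\section{Causality under a first moment condition}\label{sec:convex}
In this section, we drop the standing assumptions and consider the recursion
\begin{equation}\label{eq:general}
\sigma_t=\Phi(\sigma_{t-1},x_{t-1})=F_{z_{t-1}}(\sigma_{t-1}),\qquad F_u(\sigma):=\Phi(\sigma,\sigma u).
\end{equation}
We write $\sigma_t(y)$ for the solution with $\sigma_0=y$, and set
\begin{equation*}
y_0=\Phi(0,0),\qquad b(u)=\lim_{\sigma\to\infty}F_u(\sigma)/\sigma,\qquad M=\E[b(z_0)].
\end{equation*}

\begin{theorem}\label{thm:convex}
Let $\Phi:[0,\infty)\times\mathbb{R}\to[m,\infty)$, $m>0$, be convex, Lipschitz continuous and non-decreasing in its first argument. Let $\{z_t:t\in\mathbb{Z}\}$ be iid and integrable with $\E[z_0]=0$.
\begin{itemize}
\item[(a)] For every interval $I\subset[0,\infty)$ of finite length $|I|$ and every $t\geq1$,
\begin{equation*}
\E\Big[\sup_{y,y'\in I}\big(\log\sigma_t(y)-\log\sigma_t(y')\big)^2\Big]\leq\frac{|I|}{m}\,M^t.
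\end{equation*}
\item[(b)] If $M<1$, then \eqref{eq:general} has a causal stationary solution, and $\E[\sigma_0]\leq y_0/(1-M)$. Every solution indexed by $\mathbb{Z}$ that is bounded in probability coincides with it almost surely.
\end{itemize}
\end{theorem}

For the TS-AGARCH, $\Phi(\sigma,x)$ is the Euclidean norm of $(\sqrt\omega,\sqrt\beta\sigma,\sqrt{a(x)}|x-\gamma|)$, whose entries are non-negative, convex and Lipschitz. Theorem \ref{thm:convex} therefore applies, with
\begin{equation*}
m=\sqrt\omega,\qquad b(u)=B(u)^{1/2},\qquad M=\E[B(z_0)^{1/2}].
\end{equation*}
Thus $M<1$ is the condition of FV for a finite mean. The theorem applies equally to the $\ell^\delta$-norm with $\delta\geq1$, which gives power versions of the model, and to any other non-negative convex Lipschitz function of $x$ in the last entry.

\begin{remark}\label{rem:lip}
For the TS-AGARCH with $\gamma>0$, the Lipschitz constant of $F_u$ on $[0,\infty)$ is $L(u)=\max\{b(u),\alpha_2\gamma u/y_0\}$. Take Gaussian innovations and $\alpha_1=0$, and let $\omega,\beta\downarrow0$. In the limit, the contraction condition $\E[\log L(z_0)]<0$ becomes $\alpha_2<\exp(-\E[\log z_0^2])\approx3.56$. The condition $M<1$ becomes $\alpha_2<2\pi$, and Corollary \ref{cor:main} below places no bound on $\alpha_2$.
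\end{remark}

\section{The Lyapunov exponent of the TS-AGARCH}\label{sec:lyap}
We return to the standing assumptions. The sensitivity of $\sigma_1^2$ to $\sigma_0^2$, with the innovation held fixed, is measured by the Lyapunov exponent
\begin{equation}\label{eq:lambda}
\lambda=\E\Big[\log\big|\beta+a(x_0)z_0(z_0-\gamma/\sigma_0)\big|\Big],
\end{equation}
computed for the stationary process. It is finite by Lemma \ref{lem:Q}. In the GJR model, $\lambda=\phi$, so that one number governs both stationarity and causality. When $\gamma\neq0$, these two roles are separated.

\begin{theorem}\label{thm:criterion}
Under the standing assumptions, the following holds for the stationary process.
\begin{itemize}
\item[(a)] If $\lambda\leq0$, the process is causal.
\item[(b)] If $\lambda>0$, the conditional distribution of $\sigma_0$ given $\{z_t:t\in\mathbb{Z}\}$ almost surely has no atoms. In particular, the process is not causal.
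\item[(c)] Let $\{\tilde\sigma_t:t\geq0\}$ be driven by the same innovations, but started at an independent copy of $\sigma_0$. If $\lambda<0$, there are $\varepsilon,c>0$ and $\rho<1$ with $\E[|\sigma_t^2-\tilde\sigma_t^2|^\varepsilon]\leq c\rho^t$ for all $t\geq0$.
\end{itemize}
\end{theorem}

The expectation in \eqref{eq:lambda} involves the stationary distribution, which is not available in closed form. The next theorem bounds $\lambda$ without reference to it.

\begin{theorem}\label{thm:bounds}
Under the standing assumptions,
\begin{itemize}
\item[(a)] $\lambda<\frac12\log\E[B(z_0)^{1/2}]$,
\item[(b)] $\lambda<0$ if $\P(\gamma z_0>0)\leq1/2$,
\item[(c)] $\lambda\leq\phi/2<0$ if $\gamma(\alpha_2-\alpha_1)\leq0$.
\end{itemize}
\end{theorem}

Part (c), which includes the GJR and the A-GARCH, is the case already covered by the classical contraction argument.

\begin{corollary}\label{cor:main}
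Under the standing assumptions, suppose that $\E[|x_0|]<\infty$, or $\P(\gamma z_0>0)\leq1/2$, or $\gamma(\alpha_2-\alpha_1)\leq0$. Then $\lambda<0$, so that the stationary process is causal and the bound in Theorem \ref{thm:criterion}(c) holds.
\end{corollary}

\begin{remark}
If $\lambda<0$ and $\E[\sigma_0^r]<\infty$, then H\"older's inequality and Theorem \ref{thm:criterion}(c) show that $\E[|\sigma_t-\tilde\sigma_t|^{s}]$ decays geometrically for every $s\in(0,r)$. This is geometric moment contraction of order $s$ in the sense of Wu and Shao (2004).
\end{remark}

\section{Non-causal processes}\label{sec:chaos}
By Corollary \ref{cor:main}, a non-causal model with $\gamma>0$ must have $\alpha_2>\alpha_1$, innovations with a positive median, and returns without a mean. We now show that such models exist arbitrarily close to the last two restrictions.

\begin{theorem}\label{thm:chaos}
\begin{itemize}
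\item[(a)] For every $p\in(1/2,1)$, there is a TS-AGARCH satisfying the standing assumptions, with $\gamma>0$, $\alpha_2>\alpha_1>0$ and $z_0$ a mixture of two normal distributions, such that $\P(z_0>0)=p$ and $\lambda>0$.
\item[(b)] Let $r\in(0,1)$. For all $p>1/2$ sufficiently close to $1/2$, the model in (a) can be chosen such that
\begin{equation*}
\E[|x_0|^r]<\infty\qquad\text{and}\qquad\lambda>\frac{r}{1+r}\log\E[B(z_0)^{1/2}]>0.
\end{equation*}
\end{itemize}
\end{theorem}

Letting $r\uparrow1$ shows that the factor $1/2$ in Theorem \ref{thm:bounds}(a) is also the best possible.

\begin{remark}
The examples have a small $\beta$ and bimodal innovations, and they are not meant to resemble fitted models. They show that the conditions of Corollary \ref{cor:main} are sharp over the class of admissible innovation densities. We do not claim that every density with a positive median produces a non-causal model for some parameter value.
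\end{remark}

\begin{remark}
The proofs of FV treat $\sigma_t$ as measurable with respect to $\sigma(z_{t-1},z_{t-2},\dots)$. Corollary \ref{cor:main} justifies this under any of its three conditions, while Theorem \ref{thm:chaos} shows that it does not follow from \eqref{eq:stat}. This does not affect their limit theorems. The steps in question need only a $\sigma$-field that contains the past of the process and is independent of $z_t$, and $\sigma(x_{t-1},x_{t-2},\dots)$ has these properties.
\end{remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barrientos, P. G. and D. Malicet (2024). Mostly contracting random maps. arXiv:2412.03729.
\item Baxendale, P. H. and D. W. Stroock (1988). Large deviations and stochastic flows of diffeomorphisms. \emph{Probability Theory and Related Fields} 80, 169--215.
\item Brofferio, S., H. Oppelmayer and T. Szarek (2024). Unique ergodicity for random noninvertible maps on an interval. arXiv:2401.12361.
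\item Diaconis, P. and D. Freedman (1999). Iterated random functions. \emph{SIAM Review} 41, 45--76.
\item Doukhan, P. and M. H. Neumann (2019). Absolute regularity of semi-contractive GARCH-type processes. \emph{Journal of Applied Probability} 56, 91--115.
\item Frederiksen, J. F. and F. Vilandt (2026). Two-Slope A-GARCH: Quasi maximum likelihood estimation and empirical evidence. arXiv:2610.40047.
\item Goverse, V. P. H., A. J. Homburg and J. S. W. Lamb (2025). Intermittent two-point dynamics at the transition to chaos for random circle endomorphisms. arXiv:2503.08244.
\item Le Page, \'E. (1982). Th\'eor\`emes limites pour les produits de matrices al\'eatoires. In \emph{Probability Measures on Groups}, Lecture Notes in Mathematics 928, 258--303. Springer.
\item Meyn, S. and R. L. Tweedie (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.
\item Nelson, D. B. (1990). Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory} 6, 318--334.
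\item Ruelle, D. (1996). Positivity of entropy production in nonequilibrium statistical mechanics. \emph{Journal of Statistical Physics} 85, 1--23.
\item Shao, X. and W. B. Wu (2007). Asymptotic spectral theory for nonlinear time series. \emph{Annals of Statistics} 35, 1773--1801.
\item Sorokin, A. (2011). Non-invertibility criteria in some heteroscedastic models. arXiv:1104.3318.
\item Straumann, D. and T. Mikosch (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: A stochastic recurrence equations approach. \emph{Annals of Statistics} 34, 2449--2495.
\item Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. \emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.
\item Wu, W. B. and X. Shao (2004). Limit theorems for iterated random functions. \emph{Journal of Applied Probability} 41, 425--436.
\item Yano, K. and M. Yor (2015). Around Tsirelson's equation, or: The evolution process may not explain everything. \emph{Probability Surveys} 12, 1--12.
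\end{list}

\appendix
\section{Appendix}
We write $\E[X;A]=\E[X\I(A)]$, and $y_+$ and $y_-$ for the positive and negative parts of $y$. The constants $c>0$ and $\rho\in(0,1)$ may differ between occurrences. Two elementary facts are used repeatedly.
\begin{itemize}
\item[(F1)] If the real random variables $X$ and $Y$ have the same law and $\E[(X-Y)_+]<\infty$, then $\E[X-Y]=0$. Indeed, the difference of the truncations of $X$ and $Y$ to $[-K,K]$ has mean zero, and its positive and negative parts increase to those of $X-Y$ as $K\to\infty$.
\item[(F2)] If $R\neq0$ is a polynomial of degree at most two and $I$ is a compact interval, then $\{u\in I:|R(u)|\leq\varepsilon\}$ has Lebesgue measure at most $c|I|(\varepsilon/\sup_I|R|)^{1/2}$, with $c$ universal. This follows by Lagrange interpolation at three points of the set whose mutual distances are at least half its measure.
\end{itemize}

\subsection{Proof of causality under a first moment condition}
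\noindent\textbf{Proof of Theorem \ref{thm:convex}:} Each $F_u$ is convex and Lipschitz, with $F_u(0)=y_0$. Its right derivative $F_u'$ is non-decreasing, has limit $b(u)\geq0$, and is bounded in absolute value by $c(1+|u|)$. For $s\in\{0,1\}$, define the weighted number of preimages
\begin{equation*}
N_s(y)=\E\Big[\sum_{\sigma:\,F_{z_0}(\sigma)=y,\ F_{z_0}'(\sigma)\neq0}|F_{z_0}'(\sigma)|^s\Big].
\end{equation*}
A change of variables on each of the intervals $\{F_u'<0\}$ and $\{F_u'>0\}$ gives, for measurable $\psi\geq0$,
\begin{equation}\label{eq:area}
\E\Big[\int_0^\infty\psi(F_{z_0}(\sigma))\,|F_{z_0}'(\sigma)|^{1+s}d\sigma\Big]=\int_0^\infty\psi(y)N_s(y)\,dy.
\end{equation}

We claim that $N_1(y)\leq M$ for $y\neq y_0$. If $y>y_0$, the only possible preimage is on the increasing branch, where $F_u'\leq b(u)$, and the claim follows. If $y<y_0$, there is no preimage unless $F_u'(0)<0$, and then there is at most one on each branch. Hence
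\begin{equation}\label{eq:below}
N_1(y)\leq\E\big[|F_{z_0}'(0)|+b(z_0);\,F_{z_0}'(0)<0\big].
\end{equation}
Now $F_u'(0)$ is the derivative of the convex function $\Phi$ at the origin in the direction $(1,u)$, and is therefore convex in $u$. By Jensen's inequality, $\E[z_0]=0$ and the monotonicity of $\Phi$, we have $\E[F_{z_0}'(0)]\geq F_0'(0)\geq0$. It follows that
\begin{equation*}
\E\big[|F_{z_0}'(0)|;\,F_{z_0}'(0)<0\big]\leq\E\big[F_{z_0}'(0);\,F_{z_0}'(0)\geq0\big]\leq\E\big[b(z_0);\,F_{z_0}'(0)\geq0\big].
\end{equation*}
Inserting this in \eqref{eq:below} proves the claim.\smallskip

\emph{Part (a).} For Lipschitz $H$, let $\mathcal{E}(H)=\int_0^\infty H'(y)^2dy$. By \eqref{eq:area} with $s=1$ and $\psi=(H')^2$,
\begin{equation}\label{eq:energy}
\E[\mathcal{E}(H\circ F_{z_0})]\leq M\,\mathcal{E}(H).
\end{equation}
Take $H_0(y)=\log\max\{y,m\}$, so that $\mathcal{E}(H_0)=1/m$, and let $H_j=H_{j-1}\circ F_{z_{t-j}}$ for $j=1,\dots,t$. As $H_{j-1}$ is independent of $z_{t-j}$, \eqref{eq:energy} gives $\E[\mathcal{E}(H_t)]\leq M^t/m$. Finally, $H_t(y)=\log\sigma_t(y)$, and $(H_t(y)-H_t(y'))^2\leq|y-y'|\mathcal{E}(H_t)$ by the Cauchy--Schwarz inequality.\smallskip

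\emph{Part (b).} Let $\sigma_t^{(n)}=F_{z_{t-1}}\circ\dots\circ F_{z_{t-n}}(0)$. Evaluating the same composition at $y_0$ gives $\sigma_t^{(n+1)}$. By (a), $\E[(\log\sigma_t^{(n+1)}-\log\sigma_t^{(n)})^2]\leq y_0M^n/m$, so $\sigma_t^{(n)}$ converges a.s.\ to a finite limit $\sigma_t$. The limit is stationary and causal, and solves \eqref{eq:general} by continuity. The moment bound follows from $F_u(\sigma)\leq y_0+b(u)\sigma$ and Fatou's lemma. If $\{\sigma_t^*\}$ is another solution, then (a) with $I=[0,K]$ yields
\begin{equation*}
\P\big(|\log\sigma_t^*-\log\sigma_t^{(n)}|>\varepsilon\big)\leq\P(\sigma^*_{t-n}>K)+KM^n/(m\varepsilon^2).
\end{equation*}
Letting first $n$ and then $K$ tend to infinity proves uniqueness.\hfill$\square$

\subsection{Proofs of the results on the Lyapunov exponent}
The standing assumptions are in force. Replacing $(x_t,z_t,\gamma,\alpha_1,\alpha_2)$ by $(-x_t,-z_t,-\gamma,\alpha_2,\alpha_1)$ changes neither $\sigma_t$ nor $\lambda$, so we assume $\gamma\geq0$.

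The chain $v_t=\sigma_t^2$ on $[\omega,\infty)$ satisfies $v_{t+1}=\Psi(v_t,z_t)$ with $\Psi(v,u)=F_u(\sqrt v)^2$. Let $P$ be its transition kernel and $\pi$ its invariant distribution. Lemma A.1 and the proof of Theorem 2.1 in FV show that the chain is irreducible and aperiodic, that bounded sets are small, and that, for all sufficiently small $s>0$,
\begin{equation}\label{eq:drift}
\E[\Psi(v,z_0)^s]\leq\rho v^s+c,\qquad v\geq\omega.
\end{equation}
In particular, $\pi$ has a finite moment of order $s$, and Theorem 15.0.1 of Meyn and Tweedie (2009) gives
\begin{equation}\label{eq:geom}
\lVert P^n(v,\cdot)-\pi\rVert_{\mathrm{TV}}\leq c\rho^nv^s.
\end{equation}

\subsubsection{The criterion}
Define
\begin{align*}
D(v,u)&=\partial\Psi(v,u)/\partial v=\beta+\alpha_1u(u-\gamma/\sqrt v)_+-\alpha_2u(u-\gamma/\sqrt v)_-,\\
Q(v,w,u)&=\int_0^1D(v+\theta(w-v),u)\,d\theta,\qquad\ell(v,w)=\E[\log|Q(v,w,z_0)|].
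\end{align*}
Then $\Psi(v,u)-\Psi(w,u)=Q(v,w,u)(v-w)$ and $\lambda=\int\ell(v,v)\,\pi(dv)$.

The \emph{pair chain} $(v_t,w_t)$ consists of two solutions driven by the same innovations. It is a Feller chain, as $\Psi$ is continuous. The diagonal $\{v=w\}$ is absorbing, and so is its complement by Lemma \ref{lem:Q}(i) below. Off the diagonal, let
\begin{equation*}
\Delta_t=|v_t-w_t|,\qquad U_t=\log\Delta_t+G(v_t),\qquad e_t=\ell(v_t,w_t)-\ell(v_t,v_t),
\end{equation*}
with $G$ as in Lemma \ref{lem:Q}(iii). If $\mathcal{G}_t$ is generated by $v_0,w_0,z_0,\dots,z_{t-1}$, the lemma gives
\begin{equation}\label{eq:U}
\E[U_{t+1}-U_t\,|\,\mathcal{G}_t]=\lambda+e_t,\qquad|e_t|\leq c\min\{1,\Delta_t^{1/4}\}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:criterion}:} We proceed in four steps.\smallskip

\emph{Step 1: Reduction to the pair chain.} For the stationary process, let $\nu$ be the conditional law of $v_0$ given $\{z_t:t<0\}$. By independence, it is also the conditional law given all innovations. The conditional law $\nu_n$ of $v_0$ given $z_{-1},\dots,z_{-n}$ is the image of $\pi$ under the corresponding $n$ maps, and $\nu_n\to\nu$ weakly a.s.\ by martingale convergence. Moreover, $\E[\nu_n\otimes\nu_n]$ is the law of $(v_n,w_n)$ when the pair chain is started from $\pi\otimes\pi$. This law therefore converges weakly to $\mu_*=\E[\nu\otimes\nu]$, which is invariant by the Feller property. Since $\mu_*(v=w)=\E[\sum_y\nu(\{y\})^2]$, the process is causal if $\mu_*(v=w)=1$, and $\nu$ is a.s.\ atomless if $\mu_*(v=w)=0$.\smallskip

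\emph{Step 2: If $\lambda\leq0$, every invariant distribution of the pair chain is carried by the diagonal.} This proves (a). Suppose that the statement fails. By restriction, there is an invariant distribution $\mu$ with $\mu(v=w)=0$. Its first marginal is $\pi$.

Choose $u_0>0$ and $\bar\beta<1$ such that $|Q(v,w,u)|\leq\bar\beta$ for $|u|\leq u_0$ and all $v,w$. Let $C=[\omega,K]$, with $K$ so large that $\pi(C)>0$, that $\Psi(C,u)\subset C$ for $|u|\leq u_0$, and that the return time of $v_t$ to $C$ has geometric tails uniformly over $v_0\in C$. The last property follows from \eqref{eq:drift}. Choose $N$ with $N\log\bar\beta+2\sup_C|G|\leq-1$, and let $\tau$ be the time of the $N$th return of $v_t$ to $C$.

Start the pair chain from $\mu$ conditioned on $v_0\in C$. This distribution is invariant for the chain observed at the returns, so $U_\tau$ and $U_0$ have the same law. On the event that $|z_t|\leq u_0$ for all $t<N$, we have $\tau=N$ and $U_\tau\leq U_0-1$. Hence
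\begin{equation}\label{eq:down}
\P(U_\tau\leq U_0-1\,|\,\mathcal{G}_0)\geq c_0:=\P(|z_0|\leq u_0)^N>0.
\end{equation}
Consequently, $\P(U_0<x-1)\geq c_0\P(U_0<x)$, and so $\P(U_0<x)>0$ for every real $x$.

Given $\mathcal{G}_0$, the increments of $U_t$ have uniformly bounded second moments, by Lemma \ref{lem:Q} and \eqref{eq:drift}. As $\tau$ has geometric tails, $\E[\sum_{t<\tau}|U_{t+1}-U_t|\,|\,\mathcal{G}_0]\leq c$, and we may sum \eqref{eq:U} up to $\tau$. Using $\lambda\leq0$, the Cauchy--Schwarz inequality and $|Q|\leq c(1+u^2)$, we obtain for sufficiently small $\eta\in(0,1/4]$ that
\begin{equation}\label{eq:smalldrift}
\E[U_\tau-U_0\,|\,\mathcal{G}_0]\leq c\sum_{t\geq0}\E[\Delta_t^\eta\I(\tau>t)\,|\,\mathcal{G}_0]\leq c\Delta_0^\eta\sum_{t\geq0}\Big(\rho\,\E\big[(c+cz_0^2)^{2\eta}\big]\Big)^{t/2}\leq ce^{\eta U_0}.
\end{equation}
In the last step, the expectation tends to one as $\eta\downarrow0$, and $G$ is bounded on $C$.

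For $R>0$, let $\psi$ vanish on $[-R,\infty)$ and satisfy $\psi'(x)=e^{\eta(x+R)}-1$ for $x<-R$. Then $\psi$ is convex with $-1\leq\psi'\leq0$. The remainder $\psi(U_\tau)-\psi(U_0)-\psi'(U_0)(U_\tau-U_0)$ is non-negative. When $U_0<-R$ and $U_\tau\leq U_0-1$, it is at least $\frac\eta2e^{\eta(U_0-1+R)}$. By (F1), \eqref{eq:down} and \eqref{eq:smalldrift},
\begin{equation*}
0=\E[\psi(U_\tau)-\psi(U_0)]\geq\Big(\frac{c_0\eta}{2}e^{\eta(R-1)}-c\Big)\E\big[e^{\eta U_0};\,U_0<-R\big],
\end{equation*}
where $c$ does not depend on $R$. The right-hand side is positive for large $R$, a contradiction.\smallskip

\emph{Step 3: Proof of (b).} Let $\lambda>0$, and start the pair chain from $\pi\otimes\pi$. Then $v_0\neq w_0$ a.s.\ by Lemma \ref{lem:ac}, and the increments of $U_t$ are bounded in $L^2$. Let now $\psi$ vanish on $[-R,\infty)$, with $\psi'$ continuous, equal to $-1$ on $(-\infty,-2R]$, and linear on $[-2R,-R]$. As $\psi'$ has Lipschitz constant $1/R$, \eqref{eq:U} gives
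\begin{equation*}
\E[\psi(U_{t+1})-\psi(U_t)]\leq-\lambda\P(U_t\leq-2R)+\delta_R,\qquad\delta_R=c\int\min\{1,e^{-(R+G)/4}\}\,d\pi+\frac cR.
\end{equation*}
The variables $(\psi(U_n)-\psi(U_0))/n$ are bounded in $L^2$ and are at least $-\psi(U_0)/n$, which tends to zero. The lower limit of their expectations is thus non-negative, and
\begin{equation*}
\limsup_{n\to\infty}\frac1n\sum_{t<n}\P(U_t\leq-2R)\leq\delta_R/\lambda.
\end{equation*}
Since $\P(\Delta_t<e^{-3R})\leq\P(U_t\leq-2R)+\pi(G>R)$, Step 1 and the portmanteau theorem give $\mu_*(|v-w|<e^{-3R})\leq\delta_R/\lambda+\pi(G>R)$. This tends to zero as $R\to\infty$, so $\mu_*(v=w)=0$.\smallskip

\emph{Step 4: Proof of (c).} We pass from a negative exponent to a small moment by the method of Le Page (1982), see also Barrientos and Malicet (2024), adding a weight for the unbounded state space. Until the last sentence of this step, the initial pair is fixed. Let $W_t=v_t^s+w_t^s$, with $s>0$ so small that \eqref{eq:drift} holds for $2s$. Then
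\begin{equation*}
\E[W_t^2]^{1/2}\leq\rho^tW_0+c_1
\end{equation*}
for a constant $c_1$. Let $L_n=\sum_{t<n}\log|Q(v_t,w_t,z_t)|$, so that $\Delta_n=e^{L_n}\Delta_0$.

Take any sequence of initial pairs with $W_0\leq n^2$. The averages over $t<n$ of the laws of $(v_t,w_t)$ are tight, because $\E[W_t]\leq1+c_1$ for $t\geq c\log n$. Their limit points are invariant, and hence equal to $\pi$ on the diagonal by Step 2. As $\ell$ is bounded and continuous, $\E[L_n]/n\to\lambda<0$ uniformly over $W_0\leq n^2$. For $W_0>n^2$, we use $\E[L_n]\leq cn$. We can therefore fix $N$ with $\rho^N\leq1/8$ and
\begin{equation*}
\E[L_N]\leq-2c_1-2+W_0/4\qquad\text{for all initial pairs.}
\end{equation*}
By Lemma \ref{lem:Q}(i), $\E[e^{|L_N|/4}]\leq c^N$. For small $\varepsilon\leq\min\{s,1/2\}$, we thus have $\E[e^{\varepsilon L_N}]\leq1+\varepsilon\E[L_N]+\varepsilon$ and $\E[e^{2\varepsilon L_N}]\leq4$ for all initial pairs. By the Cauchy--Schwarz inequality,
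\begin{equation*}
\E[e^{\varepsilon L_N}(1+\varepsilon W_N)]\leq1-\varepsilon+\varepsilon W_0/2\leq(1-\varepsilon)(1+\varepsilon W_0).
\end{equation*}
Iterating gives $\E[\Delta_{jN}^\varepsilon]\leq(1-\varepsilon)^j\Delta_0^\varepsilon(1+\varepsilon W_0)$, and intermediate times cost a constant factor by Lemma \ref{lem:Q}(i). The bound is integrable with respect to $\pi\otimes\pi$, which proves (c).\hfill$\square$

\begin{lemma}\label{lem:Q}
The following holds uniformly in $v,w\geq\omega$.
\begin{itemize}
\item[(i)] $|Q(v,w,u)|\leq c(1+u^2)$, and $\P(|Q(v,w,z_0)|\leq\varepsilon)\leq c\sqrt\varepsilon$ for $\varepsilon>0$. In particular, $\E[|Q(v,w,z_0)|^{\pm3/8}]\leq c$, and $\ell$ is bounded and continuous.
\item[(ii)] $|\ell(v,w)-\ell(v,v)|\leq c\min\{1,|v-w|^{1/4}\}$.
\item[(iii)] There is a function $G$ with $|G(v)|\leq c\log(2+v)$ and $G(v)-PG(v)=\ell(v,v)-\lambda$.
\end{itemize}
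\end{lemma}

\noindent\textbf{Proof:} (i) The upper bound follows from the formula for $D$. For the lower tail, let $v\geq w$ and $\varepsilon<\beta$. The same formula gives $Q\geq\beta$ for $u\leq0$ and for $u\geq\gamma/\sqrt w$. On each of the intervals $[0,\gamma/\sqrt v]$ and $[\gamma/\sqrt v,\gamma/\sqrt w]$, $Q$ is a polynomial in $u$ of degree at most two, which is at least $\beta$ at one endpoint. Both intervals lie in $[0,\gamma/\sqrt\omega]$, where the density of $z_0$ is bounded, so (F2) applies. Continuity of $\ell$ follows from continuity of $Q$ and uniform integrability.

(ii) Abbreviate $Q=Q(v,w,z_0)$ and $D=D(v,z_0)$. Then $|Q-D|\leq c|z_0||v-w|$. Since $\log(1+x)\leq4x^{1/4}$,
\begin{equation*}
\big|\log|Q|-\log|D|\big|\leq c|v-w|^{1/4}|z_0|^{1/4}\big(|Q|^{-1/4}+|D|^{-1/4}\big).
\end{equation*}
Now apply (i) and H\"older's inequality with exponents $3$ and $3/2$.

(iii) With $g(v)=\ell(v,v)$, take $G=\sum_{n\geq0}(P^ng-\lambda)$. By (i) and \eqref{eq:geom}, the $n$th term is bounded by $c\min\{1,\rho^nv^s\}$, which gives both statements.\hfill$\square$

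\begin{lemma}\label{lem:ac}
The distribution $\pi$ is absolutely continuous and has unbounded support.
\end{lemma}

\noindent\textbf{Proof:} The function $F_u$ is continuously differentiable. It is strictly convex, since $F_u^2$ is piecewise a quadratic polynomial that is at least $\omega+\beta\sigma^2$ on the whole line. Hence $P$ maps absolutely continuous measures to absolutely continuous measures. Since $\alpha_1+\alpha_2>0$, each $P(v,\cdot)$ has unbounded support and a non-zero absolutely continuous part. A non-zero singular part of $\pi$ would therefore lose mass under $P$, contradicting $\pi P=\pi$.\hfill$\square$

\subsubsection{The upper bounds}
\noindent\textbf{Proof of Theorem \ref{thm:bounds}:} We have $F_{z_0}'(\sigma_0)=D(\sigma_0^2,z_0)\sigma_0/\sigma_1$, and $\log\sigma_0$ is integrable. Hence
\begin{equation}\label{eq:lambdaF}
\lambda=\E[\log|F_{z_0}'(\sigma_0)|].
\end{equation}
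Let $f_\sigma$ be a density of $\sigma_0$, which exists by Lemma \ref{lem:ac}, and for $s\in\{0,1\}$ put
\begin{equation*}
Y_s=|F_{z_0}'(\sigma_0)|^{1+s}f_\sigma(\sigma_1)/f_\sigma(\sigma_0).
\end{equation*}
By \eqref{eq:area} with $\psi=f_\sigma$, we have $\E[Y_s]\leq\E[N_s(\sigma_0)]<\infty$. In particular, $\log f_\sigma(\sigma_1)-\log f_\sigma(\sigma_0)$ has an integrable positive part, and so has mean zero by (F1). Jensen's inequality now gives
\begin{equation}\label{eq:jensen}
(1+s)\lambda=\E[\log Y_s]\leq\log\E[N_s(\sigma_0)].
\end{equation}

\emph{Part (a).} We know that $N_1(y)\leq M$ for $y\neq y_0$. The inequality is strict for $y>y_0$, as $F_u'<b(u)$ by strict convexity. Since $\P(\sigma_0>y_0)>0$, \eqref{eq:jensen} gives $2\lambda<\log M$.\smallskip

\emph{Part (b).} Suppose first that $\P(\sigma_0<y_0)=0$. Then $\sigma_1>y_0$ a.s., so that $0<F_{z_0}'(\sigma_0)\leq b(z_0)$, and $\lambda\leq\phi/2<0$ by \eqref{eq:lambdaF}. Suppose next that $\P(\sigma_0<y_0)>0$, which forces $\gamma>0$. For $u\leq0$, we have $\min F_u=y_0$. For $u>0$,
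\begin{equation*}
\min F_u^2=\omega+\frac{\alpha_2\beta\gamma^2}{\beta+\alpha_2u^2},
\end{equation*}
which tends to $y_0^2=\omega+\alpha_2\gamma^2$ as $u\downarrow0$. Because $z_0$ has a positive density, it follows that
\begin{equation*}
N_0(y)\leq2\,\P(\min F_{z_0}<y)<2\,\P(z_0>0)\leq1,\qquad y<y_0.
\end{equation*}
Since also $N_0(y)\leq1$ for $y>y_0$, \eqref{eq:jensen} gives $\lambda<0$.\smallskip

\emph{Part (c).} Here $\gamma=0$ or $\alpha_2\leq\alpha_1$. In both cases, $F_u'(0)=-\alpha_2\gamma u/y_0\geq-b(u)$. By convexity $|F_u'|\leq b(u)$, and \eqref{eq:lambdaF} applies.\hfill$\square$\bigskip

\noindent\textbf{Proof of Corollary \ref{cor:main}:} By Theorems \ref{thm:criterion} and \ref{thm:bounds}, it suffices to show that $M>1$ implies $\E[\sigma_0]=\infty$. The triangle inequality gives $F_u(\sigma)\geq b(u)\sigma-c$. With $K=c/(M-1)$, iteration yields $\E[\sigma_n-K\,|\,\sigma_0]\geq M^n(\sigma_0-K)$. Hence $\E[\sigma_0]=\E[\sigma_n]\geq M^n\P(\sigma_0>K+1)$ for all $n$, and the probability is positive by Lemma \ref{lem:ac}.\hfill$\square$

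\subsection{Proof of non-causality}
We first consider a degenerate model with $\omega=\beta=0$, $\gamma=1$ and two-point innovations. Let $p\in(1/2,1)$, $q=1-p$ and $d=p/q>1$. Let $\zeta$ equal $1$ with probability $p$ and $-d$ with probability $q$, so that $\E[\zeta]=0$. For $0<A_1<A_2<1$ and $\alpha_i=A_i^2$, the volatility becomes the following chain on $[0,\infty)$, which we call the \emph{skeleton}:
\begin{equation}\label{eq:skeleton}
S_{t+1}=\begin{cases}
A_2(1+dS_t)&\text{if }\zeta_t=-d\qquad\text{(an up step)},\\
A_1(S_t-1)&\text{if }\zeta_t=1\text{ and }S_t\geq1\qquad\text{(a down step)},\\
A_2(1-S_t)&\text{if }\zeta_t=1\text{ and }S_t<1.
\end{cases}
\end{equation}
Define
\begin{equation*}
\phi_*=p\log A_1+q\log(A_2d),\qquad M_*(s)=pA_1^s+q(A_2d)^s,\qquad k=\frac{p-q/d}{M_*(-1)-1}.
\end{equation*}
We always take $\phi_*<0$. Then $M_*(-1)>1$ by Jensen's inequality, so $k>0$. Let $y_1=A_2(1+d)$, let $\tau$ be the hitting time of $[0,1)$ when $S_0=y_1$, and put
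\begin{equation}\label{eq:Lambda}
\Gamma=\E\Big[\log\frac{y_1+k}{S_\tau+k}\Big],\qquad\Lambda=|\phi_*|\left(\frac{p\log(A_2/A_1)}{|\phi_*|+q\Gamma}-1\right).
\end{equation}
Lemmas \ref{lem:skeleton} and \ref{lem:approx} below show that $\tau$ is finite, and that the skeleton can be approximated by admissible models whose exponents have lower limit at least $\Lambda$.\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:chaos}:} \emph{Part (a).} By Lemma \ref{lem:approx}, it suffices to find $A_1,A_2$ with $\Lambda>0$. Take $A_1=d^{-1/d}$ and let $A_2\uparrow1$. Then $\phi_*=q\log A_2\uparrow0$ and $p\log(A_2/A_1)\to q\log d$. Bernoulli's inequality gives $d^{1/d}<2-1/d$, and hence
\begin{equation*}
\lim_{A_2\uparrow1}M_*(-1)-1=pd^{1/d}+\frac qd-1<\frac{q(d-1)^2}{d}.
\end{equation*}
Since $p-q/d=q(d^2-1)/d$, the limit of $1/k$ is less than $(d-1)/(d+1)$. As $\Gamma\leq\log(1+y_1/k)$ and $y_1\to1+d$, we obtain $\limsup\Gamma<\log d$. Thus $\Lambda>0$ for $A_2$ close to one.\smallskip

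\emph{Part (b).} Fix $\kappa\in(r/2,1/2)$. Write $d=e^\delta$, so that $p\downarrow1/2$ as $\delta\downarrow0$. Set $A_2=\exp(-\delta^{3/2})$, and define $A_1$ by $\phi_*=-\kappa\delta^2$. Then
\begin{equation*}
\log(A_2d)=\delta-\delta^{3/2},\qquad\log(1/A_1)=\delta-\delta^{3/2}+O(\delta^2),
\end{equation*}
so $A_1<A_2<1$ for small $\delta$, and $\log(A_2/A_1)\sim\delta$. A second order expansion gives, for fixed $s$,
\begin{equation}\label{eq:expansion}
M_*(s)=1+(s^2/2-\kappa s)\delta^2+o(\delta^2).
\end{equation}
As $p-q/d\sim\delta$, it follows that $1/k\sim(\kappa+1/2)\delta$.

We claim that $S_\tau\to1$ in probability. Let $f_\uparrow$ and $f_\downarrow$ be the affine maps in the first two lines of \eqref{eq:skeleton}. Their slopes are $1+O(\delta)$. Uniformly on bounded sets, they converge to $y\mapsto y+1$ and $y\mapsto y-1$, and
\begin{equation}\label{eq:pair}
f_\downarrow(f_\uparrow(y))=y-\delta^{3/2}+O(\delta^2).
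\end{equation}
Fix a finite word of up and down steps in which the down steps first outnumber the up steps at the last letter, and apply it to $y_1=f_\uparrow(1)$. All values before the last are at least $2-o(1)$. Together with the initial $f_\uparrow$, the word has $j\geq1$ steps of each kind, and it is erased by repeatedly deleting an up step that is directly followed by a down step. By \eqref{eq:pair}, the last value is $1-j\delta^{3/2}+O(\delta^2)$, which is less than one for small $\delta$. On the event that the innovations follow this word, the last value is therefore $S_\tau$. Since $p\to1/2$ and the simple symmetric random walk is recurrent, finitely many such words have a limiting total probability arbitrarily close to one. This proves the claim.

As $y_1\to2$ and $S_\tau$ is bounded, the claim gives $\Gamma\sim1/k\sim(\kappa+1/2)\delta$. By \eqref{eq:Lambda} and \eqref{eq:expansion},
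\begin{equation*}
\Lambda\sim\frac{\kappa}{\kappa+1/2}\,(1/2-\kappa)\delta^2\sim\frac{\kappa}{\kappa+1/2}\log M_*(1).
\end{equation*}
Since $\kappa>r/2$, we have $\kappa/(\kappa+1/2)>r/(1+r)$. Hence, for all small $\delta$,
\begin{equation*}
\Lambda>\frac{r}{1+r}\log M_*(1)>0\qquad\text{and}\qquad M_*(r)<1.
\end{equation*}
By Lemma \ref{lem:approx}, these strict inequalities carry over to $\lambda$, $\E[B(z_0)^{1/2}]$ and $\E[B(z_0)^{r/2}]$ for an admissible model. The last of them gives $\E[|x_0|^r]<\infty$.\hfill$\square$

\begin{lemma}\label{lem:skeleton}
If $\phi_*<0$, the skeleton hits $[0,1)$ a.s.\ from every initial value, and each of its invariant distributions $\pi_*$ satisfies
\begin{equation*}
\phi_*+p\,\pi_*([0,1))\log(A_2/A_1)\geq\Lambda.
\end{equation*}
\end{lemma}

\noindent\textbf{Proof:} For $S_0=y\geq1$, the inequality $\log(1+x)\leq x$ and the definition of $k$ give
\begin{align*}
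\E\Big[\log\frac{S_1+k}{y+k}\Big]&=\phi_*+p\log\Big(1+\frac{k/A_1-1-k}{y+k}\Big)+q\log\Big(1+\frac{k/(A_2d)+1/d-k}{y+k}\Big)\\
&\leq\phi_*+\frac{k(M_*(-1)-1)-(p-q/d)}{y+k}=\phi_*.
\end{align*}
Since $\log(S_t+k)$ is bounded below, optional stopping and Fatou's lemma show that the hitting time has a finite mean from every initial value, and that $|\phi_*|\E[\tau]\leq\Gamma$.

The maps for up and down steps are increasing, so the mean hitting time is non-decreasing in the initial value. From a point of $[0,1)$, the chain stays in $[0,1)$ if $\zeta_0=1$, because $A_2<1$. Otherwise it moves to a point below $y_1$. The mean return time to $[0,1)$ is thus at most $1+q\E[\tau]$, and Kac's formula gives
\begin{equation*}
\pi_*([0,1))\geq\frac{1}{1+q\E[\tau]}\geq\frac{|\phi_*|}{|\phi_*|+q\Gamma}.
\end{equation*}
The lemma follows from \eqref{eq:Lambda}.\hfill$\square$

\begin{lemma}\label{lem:approx}
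If $\phi_*<0$, there is a sequence of TS-AGARCH models satisfying the standing assumptions, with $\gamma=1$, $\alpha_2>\alpha_1>0$ and two-component normal mixture innovations with $\P(z_0>0)=p$, along which $\E[B(z_0)^{s/2}]\to M_*(s)$ for all $s\in(0,1]$ and $\liminf\lambda\geq\Lambda$.
\end{lemma}

\noindent\textbf{Proof:} We need not normalize the variance of the innovations. Indeed, dividing $z_t$ by a constant, and multiplying $\sigma_t^2$, $\omega$, $\alpha_1$ and $\alpha_2$ by its square, changes none of $x_t$, $B(z_t)$ and $\lambda$.

Let $z^{(n)}=\zeta^{(n)}(1+\xi/n)$. Here $\zeta^{(n)}$ is defined as $\zeta$ with $p_n$ in place of $p$, $\xi$ is an independent standard normal variable, and $p_n\to p$ is chosen such that $\P(z^{(n)}>0)=p$ for large $n$. Then $z^{(n)}$ is a mixture of two normal distributions with mean zero. It is bounded in $L^2$ and converges in law to $\zeta$, and $\E[\log|z^{(n)}|]\to q\log d$. Take $\alpha_i=A_i^2$, $\gamma=1$ and $\omega=\beta=\varepsilon\in(0,1]$.\smallskip

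\emph{Step 1: Choice of $\varepsilon$.} Fix $n$. Write $(\sigma,1)=(1+\sigma^2)^{1/2}(\cos\theta,\sin\theta)$, $T=u\cos\theta-\sin\theta$ and $a=a(\sigma u)$. Then
\begin{equation*}
F_u'(\sigma)=\frac{\varepsilon\cos\theta+auT}{(\varepsilon+aT^2)^{1/2}}.
\end{equation*}
Let $J(\sigma,u)=\log|F_u'(\sigma)|-\log(\sqrt a\,|u|)$. As $\varepsilon\downarrow0$, $J\to0$ uniformly on sets where $|u|$ and $|T|$ are bounded away from zero.

Each of $u$, $T$ and $\varepsilon\cos\theta+\alpha_iuT$, $i=1,2$, is a polynomial $R(u)$ of degree at most two whose coefficient vector has norm at least $\alpha_1$. The variable $z^{(n)}$ has a bounded density and a finite variance. Applying (F2) on $[-x^{-1/6},x^{-1/6}]$, and Chebyshev's inequality outside this interval, gives
\begin{equation*}
\P(|R(z^{(n)})|\leq x)\leq c_nx^{1/3},\qquad0<x\leq1,
\end{equation*}
uniformly in $\theta$ and $\varepsilon$. Moreover, the denominator of $F_u'(\sigma)$ lies between $A_1|T|$ and $2+|u|$. Hence $J(\sigma,z^{(n)})$ is bounded in $L^2$ uniformly in $\sigma$ and $\varepsilon$, and it tends to zero in probability uniformly in $\sigma$ as $\varepsilon\downarrow0$. We can thus choose $\varepsilon=\varepsilon_n\leq1/n$ with
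\begin{equation}\label{eq:J}
\sup_{\sigma\geq0}\E[|J(\sigma,z^{(n)})|]\leq1/n.
\end{equation}

\emph{Step 2: Passage to the limit.} By uniform integrability, $\E[B(z^{(n)})^{s/2}]\to M_*(s)$ for $s\in(0,1]$. As $\phi_*<0$, we can fix such an $s$ with $M_*(s)<1$. For large $n$, \eqref{eq:stat} then holds by Jensen's inequality. The stationary volatilities $\sigma^{(n)}$ have bounded moments of order $s$, because $F_u(\sigma)\leq2+b(u)\sigma$, and are therefore tight.

Consider a subsequence along which their laws converge to some $\pi_*$. The maps $(\sigma,u)\mapsto F_u(\sigma)$ converge locally uniformly to the map with $\varepsilon=0$, so $\pi_*$ is invariant for the skeleton. With $\sigma^{(n)}$ and $z^{(n)}$ independent, the portmanteau theorem gives
\begin{equation*}
\liminf\P(\sigma^{(n)}z^{(n)}<1)\geq q+p\,\pi_*([0,1)).
\end{equation*}
By \eqref{eq:lambdaF} and \eqref{eq:J}, the exponent of the $n$th model is at least
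\begin{equation*}
\E[\log|z^{(n)}|]+\log A_1+\P(\sigma^{(n)}z^{(n)}<1)\log(A_2/A_1)-1/n.
\end{equation*}
Along the subsequence, its lower limit is therefore at least $\phi_*+p\,\pi_*([0,1))\log(A_2/A_1)$, which is at least $\Lambda$ by Lemma \ref{lem:skeleton}. Every subsequence has a further subsequence of this kind, so the proof is complete.\hfill$\square$

\end{document}
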